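\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Alloc}{\mathrm{Alloc}}

\title{Polynomial-Time Privacy Loss Accounting for Arbitrarily Nested\\ Composition, Subsampling and Random Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study privacy accounting for algorithms that nest composition, subsampling and random allocation to any depth. The number $N$ of operations that such an algorithm performs can be exponential in the length of its description. Feldman and Shenfeld showed how to carry out each operation on a privacy loss distribution (PLD), but accuracy guarantees at a cost polylogarithmic in $N$ were available only for a single layer of composition or allocation.

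We give a deterministic accountant for every nesting. It returns an upper bound on $\delta(\eps)$ that is at most $\delta(\eps-\alpha)+\beta$, in time polynomial in the length of the description, $1/\alpha$ and $\log(1/\beta)$. It extends to all recursively defined sampling schemes with a bounded number of hidden states. The underlying fact is that every PLD has a surrogate with $\alpha^{-1}\,\mathrm{polylog}(N/\beta)$ atoms that can replace it in all $N$-step sampling schemes simultaneously.

Two lower bounds complete the picture. Accountants that maintain a dominating discrete PLD need $N^{\Omega(1)}$ atoms to give any useful answer, however they choose their grid. And if one may also take the worse of two guarantees, it becomes PSPACE-complete to tell almost perfect privacy from almost none.
\end{abstract}

\section{Introduction}

The guarantee reported for a differentially private (DP) algorithm is usually the output of a program, called an accountant. For DP-SGD \cite{ACG16}, the accountant starts from a Gaussian mechanism, amplifies it by subsampling, and composes the result over many steps. Modern accountants work with a discretized privacy loss distribution (PLD) \cite{SMM19,KJH20,GLW21}. For composition their complexity is well understood. The exact answer is \#P-hard to compute but can be approximated in polynomial time \cite{MV16}, and $t$-fold self-composition can be handled in time polylogarithmic in $t$ \cite{GKKM22}.

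Recent algorithms have more layers. Random allocation places each user in one of $t$ steps, or in $k$ of them, at random \cite{CGH25,CGHST25,FS25}. The PREAMBLE protocol \cite{AFKRT} uses it to choose the coordinates that a user sends, and this protocol is then subsampled and composed. Tree aggregation under random allocation alternates allocation and composition once per level of the tree.

Feldman and Shenfeld \cite{FS26a} proposed a common calculus for such algorithms. They express all three operations as transformations of a \emph{PLD realization}, and they maintain a discrete realization that dominates the true one. The result is a valid bound for any nesting. Their accuracy theorem covers a single allocation. They show that the notion of accuracy used there adds up under composition, and that the stochastic order behind it can be destroyed by subsampling. Their PREAMBLE computation uses $10^6$ bins because the outer layers magnify the error of the inner one.

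This leaves open whether the calculus can be evaluated accurately at a cost governed by the description of the algorithm. There is reason for doubt. An error made in an inner layer is repeated exponentially many times, and we will see that nesting can turn an exponentially small difference between two PLDs into the difference between privacy and its absence.

\subsection{Our Contribution}

We describe a nested algorithm by a \emph{sampling circuit} (Definition~\ref{def:circuit}). It has $s$ nodes, and unrolling it gives a tree with $N\le 2^s$ nodes. A $t$-fold composition or a $1$-out-of-$t$ allocation takes $O(\log t)$ nodes. Our results are as follows.

\begin{itemize}
\item \textbf{Accounting in polynomial time} (Theorem~\ref{thm:main}). For every circuit of the three operations we compute $\hat\delta$ with
\[
\delta(\eps)\le\hat\delta\le\delta(\eps-\alpha)+\beta .
\]
After the base mechanisms are read, this takes $s\cdot\alpha^{-2}\cdot\mathrm{polylog}(Ne^{\eps}/(\alpha\beta))$ arithmetic operations. The depth is unrestricted, and the steps may use different mechanisms. The time remains polynomial for arbitrary sampling gates with a bounded number of hidden states. These include exact $k$-out-of-$t$ allocation for fixed $k$.

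\item \textbf{A universal surrogate} (Theorem~\ref{thm:surrogate}). Every PLD can be replaced by one with
\[
O\big(\alpha^{-1}\log(1/\beta)\log^2(Ne^{\eps}/\beta)\big)
\]
atoms while changing the privacy profile of \emph{every} $N$-step sampling scheme by at most $(\alpha,\beta)$. The scheme need not have a short description.

\item \textbf{Domination is exponentially expensive} (Theorem~\ref{thm:dom}). There is a circuit with $O(\log m)$ nodes that is $(0,1/m)$-DP on the Gaussian mechanism, but has $\delta(0)\ge1-1/m$ on every $m$-atom realization that dominates that mechanism. An efficient accountant based on discrete PLDs must therefore give up the invariant of \cite{FS26a}.

\item \textbf{One more operation makes accounting intractable} (Theorem~\ref{thm:pspace}). The tight dominating pair of a step that may run either of two subroutines is given by the maximum of their profiles. With this operation added, distinguishing $\delta(0)\le2^{-j}$ from $\delta(0)\ge1-2^{-j}$ is PSPACE-complete.
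\end{itemize}

\paragraph{Technical overview:}
Fix one use of a subroutine, and fix the outputs of everything else. The two final likelihoods are then \emph{nonnegative linear} functions of the likelihoods of that use. So if the latter change by a factor of at most $1+h$, the former do too, whatever the depth.

We exploit this by smoothing the hockey-stick function $[p-q]_+$ once, at the root, into a rational function. This costs $(\alpha,\beta)$. The smoothed objective is then analytic in the likelihoods of every subroutine, on a relative scale of about $\alpha/\log(1/\beta)$ that does not depend on $N$. In each bin of that width we keep a few atoms that preserve $r$ moments. The error is $O(2^{-r})$ per use, so a logarithmic $r$ pays for all $N$ uses. The intermediate realizations need not dominate anything, and validity is restored by one additive correction at the end.

Both lower bounds come from an unstable fixed point. Subsampling followed by composition acts on the $\chi^2$ divergence by an exact scalar map. We choose its parameters so that the fourth moment stays bounded at the fixed point, while everything below the fixed point converges to perfect privacy. For PSPACE-hardness we also store an exponentially long truth table in a privacy profile, and use allocation and maxima to eliminate quantifiers.

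\subsection{Related Work}

Existing discretizations round the loss pessimistically \cite{SMM19,FS26a}, preserve its mean \cite{GLW21}, or interpolate the privacy profile \cite{DGK22}. Ghazi et al.\ \cite{GKKM22} obtain polylogarithmic time for self-composition by letting the grid evolve. Feldman and Shenfeld obtain it for one allocation \cite{FS26a}, and later speed up that step with a multiscale FFT \cite{FS26b}. These methods remain preferable for a single layer. We know of no earlier guarantee polylogarithmic in $N$ for general nestings. More involved samplers and correlated noise are usually analyzed by Monte Carlo simulation \cite{CGHST25,MG26}, whose cost typically grows like $1/\delta$, or by bounds that need not be tight \cite{SK26}.

Repeatedly sparsifying a distribution of likelihood ratios is the method of Tal and Vardy for polar codes \cite{TV13}, and of Feng, Liu and Liu for total variation distance \cite{FLL24}. Their running times are polynomial in the unrolled size. Our compression step, which preserves moments in local patches using Carath\'eodory's theorem, is the \emph{recombination} of Litterer and Lyons \cite{LL12}. Smoothing a test function and replacing inputs one at a time is Lindeberg's method. What we add is a metric on PLDs under which every sampling gate is nonexpansive in each input and recombination converges exponentially fast.

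Our amplification lemma is in the spirit of the polarization lemma of Sahai and Vadhan \cite{SV03} and of Valiant's use of an unstable fixed point \cite{Val84}. The role of $\chi^2$ in subsampled composition is familiar from central limit theorems for DP \cite{DRS22}. Simulating polynomial space by shifts and pointwise operations on long vectors goes back to Pratt and Stockmeyer \cite{PS76}. Verifying DP for general Boolean programs is known to be PSPACE-complete \cite{BGG22}. Our hardness result concerns the much more restricted rules that accountants apply.

\section{Preliminaries}

\subsection{Privacy profiles and domination}

For a pair of distributions $E=(P,Q)$ with densities $p,q$, let
\[
H_E(\kappa)=\int[p-\kappa q]_+\quad(\kappa\ge0),\qquad \delta_E(\eps)=H_E(e^\eps),\qquad \TV(E)=H_E(1).
\]
We call $H_E$, or equivalently $\delta_E$, the \emph{privacy profile} of $E$. An algorithm is $(\eps,\delta)$-DP if $\delta_E(\eps)\le\delta$ whenever $E$ consists of its output distributions on two adjacent datasets, in either order. The PLD of $E$ is the law of $\ln(p/q)$ under $P$. A PLD realization \cite{FS26a} is a random variable whose law arises in this way. We work directly with the pair.

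A pair $E$ \emph{dominates} $E'$ if $H_E\ge H_{E'}$ on $[0,\infty)$. We use three standard facts.
\begin{enumerate}
\item[(F1)] $E$ dominates $E'$ if and only if $E'$ is a randomized post-processing of $E$ \cite{Bla53}.
\item[(F2)] A function $H$ on $[0,\infty)$ is the profile of some pair if and only if it is convex and nonincreasing, $H(0)=1$, and $H(\kappa)\ge[1-\kappa]_+$ \cite{ZDW22}.
\item[(F3)] If $P\ll Q$, let $X$ be the likelihood ratio $p/q$ under $Q$. Then $H_E(\kappa)=\Ex[X-\kappa]_+$, and $\chi^2(E):=\Ex(X-1)^2=2\int_0^\infty H_E-1$. If $H_E(B)=0$, then $P\ll Q$ and $X\le B$.
\end{enumerate}

\subsection{Sampling circuits}

An \emph{experiment of width $w$} is a tuple $E=(P_1,\dots,P_w)$ of distributions on a common space. We write $x(\omega)\in\R^w_{\ge0}$ for its vector of densities with respect to a dominating measure $\nu$. A finite experiment is a list of vectors in $\R^w_{\ge0}$, its \emph{atoms}, that sum to the all-ones vector.

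\begin{definition}[Sampling circuit]\label{def:circuit}
A \emph{sampling gate} $K$ with $f$ inputs specifies a distribution $K(\cdot\mid c)$ on index tuples for each output index $c$. It maps experiments $E^1,\dots,E^f$ to the experiment
\[
R_c=\sum_{a_1,\dots,a_f}K(a_1,\dots,a_f\mid c)\;P^1_{a_1}\times\dots\times P^f_{a_f}.
\]
A \emph{sampling circuit} is a directed acyclic graph whose root is a pair and whose internal nodes are gates with at most two inputs and rational probabilities. Each leaf is a finite rational experiment, or a tuple of rational translates of the standard Gaussian or Laplace distribution. The \emph{width} of the circuit is the largest width of a node.
\end{definition}

A node may be used many times, and each use is an independent copy. We write $s$ for the number of nodes and $N\le2^s$ for the number of nodes in the unrolled tree. The three basic gates have width two:
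\begin{align*}
\text{composition:}&& E\otimes E'&=(P\times P',\;Q\times Q'),\\
\text{subsampling:}&& \Sub_\lambda(E)&=(\lambda P+(1-\lambda)Q,\;Q),\\
\text{allocation:}&& \Alloc_\lambda(E,E')&=(\lambda P\times Q'+(1-\lambda)Q\times P',\;Q\times Q').
\end{align*}
Their likelihood ratios are $XX'$, $1-\lambda+\lambda X$ and $\lambda X+(1-\lambda)X'$. With $\lambda=t/(t+t')$, the last gate merges a $1$-out-of-$t$ and a $1$-out-of-$t'$ allocation into a $1$-out-of-$(t+t')$ allocation. By (F1), gates on pairs preserve domination.

Consider an adaptive algorithm built by nesting composition, Poisson subsampling and $1$-out-of-$t$ allocation. If the leaves dominate its base mechanisms in the remove direction, then the root dominates the algorithm in that direction \cite{ZDW22,FS25}. This is the pair that the calculus of \cite{FS26a} approximates. The add direction is obtained by exchanging the two distributions at the root, which is also a gate.

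Here are some examples.
\begin{itemize}
\item The analysis of DP-SGD with PREAMBLE in \cite{FS26a} is a width-two circuit of logarithmic size. It includes their reduction from $k$-out-of-$t$ allocation to $k$ single allocations.
\item Tree aggregation on $2^h$ steps with one random participation is dominated by a mixture of Gaussians \cite{CGST24,CGHST25}. For the Gaussian pair $G$, this mixture is $E_h$, where $E_0=G$ and $E_{i+1}=G\otimes\Alloc_{1/2}(E_i,E_i)$.
\item Exact $k$-out-of-$t$ allocation has width $k+1$ and $O(\log t)$ nodes. The index is the number of participations in a block of steps, and a gate splits it hypergeometrically between two sub-blocks.
\item Width three allows a step to have distribution $P$, $P'$ or $Q$ according to whether it sees a record, a replacement for it, or nothing. Width $g+1$ tracks a group of $g$ users. In these cases we compute the profile of the given circuit, and whether it dominates a particular algorithm is a separate question.
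\end{itemize}

\section{PLD Compression}\label{sec:comp}

This section introduces the metric in which we measure error. Proofs are in Appendix~\ref{apd:comp}. Fix $\alpha,\beta\in(0,1/2]$, let $n=1+\lceil2/\alpha\rceil\lceil\log_2(2/\beta)\rceil$, and define
\[
F(p,q)=\frac{p^n}{p^{n-1}+p^{n-2}q+\dots+q^{n-1}},\qquad F(0,0)=0 .
\]

\begin{lemma}[Smoothed hockey stick]\label{lem:F}
The following hold for all $p,q,p',q'\ge0$.
\begin{enumerate}
\item[(a)] $F$ is homogeneous of degree one, and $|F(p,q)-F(p',q')|\le|p-p'|+|q-q'|$.
\item[(b)] $[p-q]_+\le F(p,q)\le[p-e^{-\alpha}q]_++\beta p/2$.
\item[(c)] The map $(\zeta,\xi)\mapsto F(p(1+\zeta),q(1+\xi))$ extends holomorphically to $|\zeta|,|\xi|\le1/(2n)$, and has modulus at most $2p$ there.
\end{enumerate}
\end{lemma}

\begin{definition}[Smoothed distance]
For an experiment $E$ of width $w$ and $u,v\in\R^w_{\ge0}$, let
\[
\Phi_E(u,v)=\int F\big(u\cdot x(\omega),\,v\cdot x(\omega)\big)\,d\nu(\omega).
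\]
Let $\Delta(E,E')$ be the least number such that $|\Phi_E(u,v)-\Phi_{E'}(u,v)|\le\Delta(E,E')\,(\|u\|_1+\|v\|_1)$ for all $u,v\in\R^w_{\ge0}$.
\end{definition}

By homogeneity, $\Phi_E$ does not depend on $\nu$. The distance $\Delta$ satisfies the triangle inequality. By Lemma~\ref{lem:F}(a), experiments on the same space satisfy
\begin{equation}\label{eq:tv}
\Delta(E,E')\le\max_a\|P_a-P'_a\|_1 .
\end{equation}
For a pair we abbreviate $\Phi_E(\kappa)=\Phi_E((1,0),(0,\kappa))$. Lemma~\ref{lem:F}(b) gives
\begin{equation}\label{eq:sandwich}
\delta_E(\eps)\le\Phi_E(e^\eps)\le\delta_E(\eps-\alpha)+\beta/2 .
\end{equation}

The next two lemmas are the core of the argument. The first uses the same $F$ on both sides, so no smoothing is consumed by passing through a gate.

\begin{lemma}[Stability]\label{lem:stab}
Every sampling gate $K$ satisfies
\[
\Delta\big(K(E^1,\dots,E^f),\,K(\hat E^1,\dots,\hat E^f)\big)\le\sum_{i=1}^f\Delta(E^i,\hat E^i).
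\]
\end{lemma}

\begin{lemma}[Compression]\label{lem:comp}
Fix $w$ and let $\eta\in(0,1/2]$. For every experiment $E$ of width $w$ there is a finite experiment $\hat E$ with $\Delta(E,\hat E)\le8\eta$ and at most
\[
m=O\big(n\log^2(1/\eta)\big)^{w-1}
\]
atoms, whose entries have $O(\log(m/\eta))$ bits. If $\eta$ is rational and $E$ consists of $M$ rational atoms, then $\hat E$ can be computed with $(M+m)\log^{O(w)}(n/\eta)$ arithmetic operations on numbers of polynomial length.
\end{lemma}

Together they show that a mechanism has a short summary that serves all sampling schemes at once.

\begin{theorem}[Universal surrogate]\label{thm:surrogate}
For every pair $E$, integer $N\ge1$ and $\kappa\ge1$, there is a pair $\hat E$ with
$O(\alpha^{-1}\log(1/\beta)\log^2(N\kappa/\beta))$ atoms that has the following property. Let $K$ be any sampling gate that maps $N$ pairs to a pair, and let $R=K(E,\dots,E)$ and $\hat R=K(\hat E,\dots,\hat E)$. Then for all $\eps\le\ln\kappa$,
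\[
\delta_R(\eps)\le\delta_{\hat R}(\eps-\alpha)+\beta\qquad\text{and}\qquad\delta_{\hat R}(\eps)\le\delta_R(\eps-\alpha)+\beta .
\]
\end{theorem}

\section{PLD Estimation for Sampling Circuits}\label{sec:alg}

To turn compression into an algorithm we need a finite starting point at each continuous leaf. Proofs for this section are in Appendix~\ref{apd:alg}.

\begin{lemma}[Continuous leaves]\label{lem:leaf}
Given a Gaussian or Laplace leaf $E$ and $\eta\in(0,1/2]$, a finite rational experiment $E'$ with $\Delta(E,E')\le\eta$ can be computed in time polynomial in $n$, $\log(1/\eta)$ and the length of the description of $E$.
\end{lemma}

\paragraph{Algorithm outline.} The input is a circuit, the parameters $\alpha,\beta$, and $\kappa=e^\eps$.
\begin{itemize}
\item Compute $N$ and set $\eta=\beta/(36(1+\kappa)N)$.
\item Make each leaf finite using Lemma~\ref{lem:leaf}, if necessary, and compress it using Lemma~\ref{lem:comp}.
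\item Visit each gate once, in topological order. Apply it exactly to its compressed inputs, and compress the result.
\item Return $\hat\delta=\Phi_{\hat E}(\kappa)+\beta/4$, where $\hat E$ is the pair computed at the root.
\end{itemize}

\begin{theorem}\label{thm:main}
Fix $w\ge2$. Given a sampling circuit of width at most $w$ with root $E$, and rationals $\alpha,\beta\in(0,1/2]$ and $\kappa=e^\eps\ge1$, the deterministic algorithm above has the following properties.
\begin{enumerate}
\item \textbf{Validity:} $\hat\delta\ge\delta_E(\eps)$.
\item \textbf{Tightness:} $\hat\delta\le\delta_E(\eps-\alpha)+\beta$.
\item \textbf{Complexity:} The running time is polynomial in $1/\alpha$ and the bit length of the input. Once the leaves are compressed, the number of arithmetic operations is at most
\[
s\cdot\alpha^{-2(w-1)}\cdot\log^{O(w)}\!\big(N\kappa/(\alpha\beta)\big).
\]
\end{enumerate}
\end{theorem}

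The same $\hat E$ serves every smaller $\eps$. At width two the dependence on $\alpha$ is quadratic, as it is in \cite{FS26a} for a single allocation.

\begin{remark}[The dependence on $\alpha$ and $w$]
Time polynomial in $\log(1/\alpha)$ would give the exact total variation distance between two rational product distributions. That problem is \#P-hard \cite{BGM23}, as is exact composition \cite{MV16}.

Time polynomial in $w$ would imply $\mathrm{P}=\mathrm{NP}$. Given a DNF formula with $w-1$ satisfiable terms in $d$ variables, let $P$ be uniform on $\{0,1\}^d$, and let $Q$ be a uniform satisfying assignment of a random term. This pair has a circuit of width $w$. For a tautology, $\delta(\eps)=0$ for all $\eps\ge\ln w$. Otherwise $\delta(\eps)\ge2^{-d}$ for all $\eps$.
\end{remark}

\begin{remark}[A consequence outside privacy]
A finite binary-input channel is a pair, and each of the two polar transforms is a constant-size circuit of width at most four. The error probability of a pair is $\frac12\int\min(p,q)=\frac12(1-\delta(0))$, and $1-\delta(-\alpha)\ge e^{-\alpha}(1-\delta(0))$. For a fixed rational channel, Theorem~\ref{thm:main} therefore gives the error probability of any one bit channel of a polar code of length $2^h$, up to a factor $e^\alpha$ and an additive $\beta$, in time $\mathrm{poly}(h,1/\alpha,\log(1/\beta))$.
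\end{remark}

\section{Lower Bounds}\label{sec:lower}

We first show that nesting really does magnify exponentially small differences. Proofs are in Appendix~\ref{apd:lower}.

\begin{lemma}[Polarization]\label{lem:polar}
Let $a\ge0$, $\gamma\in(0,1]$ and $B\ge\max\{1,a+\gamma\}$ be rational, and let $j\ge1$ be an integer. In time polynomial in $j$ and the length of these numbers, one can construct a circuit $\Pi$ with one input and $O(j+\log(B/\gamma))$ composition and subsampling gates such that, for every pair $E$:
\begin{enumerate}
\item[(i)] if $\chi^2(E)\le a$, then $\TV(\Pi(E))\le2^{-j}$;
\item[(ii)] if $E$ dominates a pair with $X\le B$ and $\chi^2\ge a+\gamma$, then $\TV(\Pi(E))\ge1-2^{-j}$.
\end{enumerate}
\end{lemma}

A piecewise linear profile that lies above a strictly convex one must exceed it noticeably somewhere. Polarization magnifies that excess.

\begin{theorem}\label{thm:dom}
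Let $G=(\mathcal N(1,1),\mathcal N(0,1))$. For every $m\ge2$ there is a circuit $\Pi$ with one input and $O(\log m)$ composition and subsampling gates such that $\TV(\Pi(G))\le1/m$, while $\TV(\Pi(E))\ge1-1/m$ for every pair $E$ with at most $m$ atoms that dominates $G$.
\end{theorem}

Thus an accountant that starts from a dominating discrete realization, and whose later steps are exact or pessimistic, needs $2^{\Omega(s)}\ge N^{\Omega(1)}$ atoms on these circuits. This covers pessimistic rounding and pessimistic interpolation on any grid.

Finally, let $E\vee E'$ be a pair with profile $\max\{H_E,H_{E'}\}$. Such a pair exists by (F2), and by (F1) the choice of pair does not affect the profile of any later node. We call $\vee$ a \emph{maximum gate}. It is not a sampling gate.

\begin{theorem}\label{thm:pspace}
Given a width-two circuit with finite leaves, sampling gates and maximum gates, and an integer $j\ge2$ in unary, it is PSPACE-complete to distinguish whether its root satisfies $\TV\le2^{-j}$ or $\TV\ge1-2^{-j}$. Hardness holds using only composition, subsampling, allocation and maximum gates.
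\end{theorem}

\section{Discussion}

Composition, subsampling and random allocation can be nested freely without losing polynomial-time accounting. This requires giving up domination at intermediate steps, and it does not extend to maxima of profiles unless $\mathrm{P}=\mathrm{PSPACE}$.

Our results are theoretical. We have not implemented the algorithm or optimized its logarithmic factors. For large $k$, it evaluates the usual reduction of $k$-out-of-$t$ allocation to single allocations, and so inherits the slack of that reduction. Whether exact $k$-out-of-$t$ gates with unbounded $k$ can be nested in polynomial time remains open.

\appendix

\section{Missing Details from Section \ref{sec:comp}}\label{apd:comp}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
We have $F(0,q)=0$, and for $p>0$,
\begin{equation}\label{eq:F}
F(p,q)=\frac{p}{\sum_{i=0}^{n-1}(q/p)^i}.
\end{equation}
So $F$ is homogeneous, nondecreasing in $p$ and nonincreasing in $q$. Factoring $p^n-q^n$ gives
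\[
F(p,q)=p-q+F(q,p).
\]
Hence $F(p,q)-p$ is nonincreasing in $p$, and $F(p,q)+q$ is nondecreasing in $q$. This proves (a).

For (b), let $\mu=\min(p,q)$. The same identity gives $F(p,q)-[p-q]_+=F(\mu,\max(p,q))$, which lies in $[0,\mu/n]$. This proves the lower bound. If $p<e^{-\alpha/2}q$, then $F(p,q)\le pe^{-(n-1)\alpha/2}\le\beta p/2$. Otherwise $\mu\ge e^{-\alpha/2}q$. Since $p=[p-q]_++\mu$ and $1-e^{-\alpha/2}\ge1/(1+2/\alpha)\ge1/n$, we get
\[
p-e^{-\alpha}q\ge[p-q]_++(1-e^{-\alpha/2})\mu\ge F(p,q).
\]

For (c), the cases $p=0$ and $q=0$ are immediate. Otherwise $y=q(1+\xi)/(p(1+\zeta))$ satisfies $|\arg y|\le2\arcsin(1/(2n))\le\pi/(2n)$. Every $y^i$ with $i<n$ then has nonnegative real part, so the denominator in \eqref{eq:F} has real part at least $1$. The numerator has modulus at most $2p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
By the triangle inequality it suffices to change one input, say the first. Let $\omega'=(\omega_2,\dots,\omega_f)$ be the outcomes of the other inputs, and let $\nu'$ be the product of their dominating measures. The density vector of the output at $(\omega_1,\omega')$ is $A(\omega')x^1(\omega_1)$, where
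\[
A_{ca}(\omega')=\sum_{a_2,\dots,a_f}K(a,a_2,\dots,a_f\mid c)\prod_{i\ge2}x^i_{a_i}(\omega_i).
\]
This matrix is nonnegative and does not depend on the first input. By Tonelli's theorem,
\[
\Phi_{K(E^1,\dots,E^f)}(u,v)=\int\Phi_{E^1}\big(A(\omega')^{\top}u,\;A(\omega')^{\top}v\big)\,d\nu'(\omega').
\]
Replacing $E^1$ by $\hat E^1$ changes this by at most $\Delta(E^1,\hat E^1)\int(\|A^\top u\|_1+\|A^\top v\|_1)\,d\nu'$. For each $c$ we have $\int\sum_aA_{ca}\,d\nu'=1$, so the last integral equals $\|u\|_1+\|v\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
\textbf{Bounding the ratios.} Replace each $P_a$ by $P'_a=(1-\eta)P_a+\frac{\eta}{w}\sum_bP_b$. By \eqref{eq:tv} this costs at most $2\eta$. Take $P'_1$ as the dominating measure. The density vector $y$ now has $y_1=1$ and $y_a\in[\eta/w,w/\eta]$.

\textbf{Matching moments.} Split the range of each of $y_2,\dots,y_w$ into intervals whose endpoints have ratio $1+1/(4n)$. This gives $O(n\log(w/\eta))^{w-1}$ boxes. Let $r=\lceil\log_2(1/\eta)\rceil$. In each box, replace the law of $y$ by a nonnegative measure on at most $\binom{r+w-1}{w-1}$ points of the closed box, with the same moments of total degree at most $r$. For a finitely supported law, such a measure exists by Carath\'eodory's theorem for cones. For a general finite measure, its existence is Tchakaloff's theorem \cite{BT06}. A point $y$ of mass $\tau$ becomes the atom $\tau y$. Moments of degree at most one are preserved, so the atoms sum to the all-ones vector.

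Fix $u,v$ and a box with lower corner $c$, where $c_1=1$. Put $p=u\cdot c$ and $q=v\cdot c$. On the box we have
\[
u\cdot y=p(1+\zeta),\qquad v\cdot y=q(1+\xi),
\]
where $\zeta,\xi$ are affine functions of $y$ with values in $[0,1/(4n)]$. (We take $\zeta=0$ if $u=0$, and $\xi=0$ if $v=0$.) By Lemma~\ref{lem:F}(c), the map $z\mapsto F(p(1+z\zeta),q(1+z\xi))$ is holomorphic and bounded by $2p$ on $|z|\le2$. Its $i$th Taylor coefficient is a homogeneous polynomial of degree $i$ in $(\zeta,\xi)$, and has modulus at most $2p\cdot2^{-i}$ by Cauchy's estimate.

It follows that, on the box, $F(u\cdot y,v\cdot y)$ is within $2p\cdot2^{-r}\le2\eta\,(u\cdot y)$ of a polynomial of degree $r$ in $y$. The old and new measures give the same integral to this polynomial and to $u\cdot y$. Summing over the boxes, $\Phi(u,v)$ changes by at most $4\eta\|u\|_1$.

\textbf{Rounding.} Let $m$ be one more than the bound on the number of atoms so far. Round every entry down to a multiple of $2^{-b}$, where $b=\lceil\log_2(m/\eta)\rceil$, and put the removed mass in one new atom. By \eqref{eq:tv} this costs at most $2\eta$. The three steps cost at most $8\eta$ in total.

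\textbf{Computation.} Locate the box of each input atom by binary search. Within a box, process the points one at a time, keeping a set of weighted points whose vectors of monomials are linearly independent. If a new point creates a linear dependence, move the weights along it until one vanishes, and delete that point. This restores independence and preserves all moments. It takes $(r+1)^{O(w)}$ operations by Gaussian elimination. At every stage the weights are the unique solution of a linear system whose columns are monomial vectors of input points and whose right side is a partial sum of the input moments. They therefore have polynomial length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
Apply Lemma~\ref{lem:comp} with $w=2$ and $\eta=\beta/(16N(1+\kappa))$. Lemma~\ref{lem:stab} gives $\Delta(R,\hat R)\le8\eta N$, so $|\Phi_R(e^\eps)-\Phi_{\hat R}(e^\eps)|\le\beta/2$ for $e^\eps\le\kappa$. Both inequalities now follow from \eqref{eq:sandwich}.
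\end{proof}

\section{Missing Details from Section \ref{sec:alg}}\label{apd:alg}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
The definition of $\Phi$ and the bound \eqref{eq:tv} also apply to tuples of finite measures. Let $\mu_1,\dots,\mu_w$ be the translates, and let $r=\lceil\log_2(1/\eta)\rceil+C$ for a sufficiently large integer constant $C$.

Set the $a$th density to zero outside $[\mu_a-r,\mu_a+r]$. This removes mass at most $2^{-r}$. Let $\rho=1/(8n(r+1))$. Cut the union of these intervals at all points $\mu_a$ and $\mu_a\pm r$, and then into pieces of length at most $\rho$. There are $O(wnr^2)$ pieces.

Consider a piece $I$ with midpoint $z_0$. On its interior, each truncated density $x_a$ is either zero or the restriction of an entire function. In the latter case the exponent of that function changes by at most $(r+1)\rho=1/(8n)$ on the disc $|z-z_0|\le\rho$. In both cases,
\[
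|x_a(z)-x_a(z_0)|\le x_a(z_0)/(2n)
\]
on the disc. Nonnegative combinations of the $x_a$ inherit this inequality. By Lemma~\ref{lem:F}(c), the function $F(u\cdot x(z),v\cdot x(z))$ is holomorphic on the disc and bounded by $2u\cdot x(z_0)$. On $I$, it is therefore within $2^{1-r}u\cdot x(z_0)$ of a polynomial of degree $r$.

The $r$-point Gauss--Legendre rule on $I$ has positive weights and integrates that polynomial exactly. Its error is thus at most
\[
2^{2-r}|I|\,u\cdot x(z_0)\le2^{3-r}\int_Iu\cdot x(z)\,dz .
\]
For each node $z$ of weight $\tau$, create the atom $\tau x(z)$. These atoms reproduce $\Phi_E(u,v)$ to within $O(2^{-r})(\|u\|_1+\|v\|_1)$. Since $F(p,0)=p$, taking $v=0$ shows that each coordinate has total mass $1\pm O(2^{-r})$.

Finally, approximate the entries by nonnegative rationals with total error $2^{-r}$, and normalize each coordinate. By \eqref{eq:tv} this costs another $O(2^{-r})$. The nodes, weights and exponentials can be computed to the required precision in polynomial time.
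\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Validity and tightness.} For a node $g$, let $E_g$ be its exact experiment, $\hat E_g$ the computed one, and $N_g$ the size of its unrolled tree. We claim that $\Delta(E_g,\hat E_g)\le9\eta N_g$. At a leaf this follows from Lemmas~\ref{lem:leaf} and~\ref{lem:comp}. At a gate, Lemmas~\ref{lem:stab} and~\ref{lem:comp} and induction bound the distance by $9\eta(N_g-1)+8\eta$.

At the root we obtain $|\Phi_{\hat E}(\kappa)-\Phi_E(\kappa)|\le9\eta N(1+\kappa)=\beta/4$. Hence $\Phi_E(\kappa)\le\hat\delta\le\Phi_E(\kappa)+\beta/2$, and \eqref{eq:sandwich} gives both claims.

\textbf{Complexity.} Each compressed experiment has at most $m=O(n\log^2(1/\eta))^{w-1}$ atoms, where $n=O(\alpha^{-1}\log(1/\beta))$ and $\log(1/\eta)=O(\log(N\kappa/\beta))$. A gate produces at most $m^2$ atoms, and compressing them takes $m^2\log^{O(w)}(n/\eta)$ operations. The final value is a sum of at most $m$ values of the rational function $F$, each computable with $O(n)$ operations. This gives the stated count.

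Entries are rounded at every node, so their length does not grow with the depth. Since $\log_2N\le s$, the total time, including the leaves, is polynomial.
\end{proof}

\section{Missing Details from Section \ref{sec:lower}}\label{apd:lower}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
Let $S_{\lambda,T}(E)$ be the $T$-fold composition of $\Sub_\lambda(E)$. It takes $O(1+\log T)$ gates. Write $Y=X-1$ and $V=\Ex Y^2$ for the input, and $X',V'$ for the likelihood ratio and $\chi^2$ divergence of the output. Then
\[
V'=(1+\lambda^2V)^T-1,\qquad \Ex (X')^4=\big(1+6\lambda^2V+4\lambda^3\Ex Y^3+\lambda^4\Ex Y^4\big)^T .
\]
Since $1+7z\le(1+z)^7$ for $z\ge0$, we have the implication
\begin{equation}\label{eq:fourth}
4\lambda\Ex Y^3+\lambda^2\Ex Y^4\le V\quad\Longrightarrow\quad\Ex (X')^4\le(1+V')^7 .
\end{equation}

\textbf{The fixed point.} Let $S$ be the stage with $\lambda=2^{-16}$ and $T=2^{31}$, and let $g$ be its map $V\mapsto V'$. The ratio $g(V)/V$ is a nonconstant polynomial with nonnegative coefficients and constant term $1/2$. Also $g(2)<2$ and $g(3)>3$. So $g$ has a unique positive fixed point $V_*\in(2,3)$.

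For $x=V/V_*\in[0,1)$, convexity of $g(V)/V$ shows that $x'=g(V)/V_*\le x(1+x)/2$. Therefore
\begin{equation}\label{eq:odds}
\frac{x'}{1-x'}\le\frac{x}{1-x}\cdot\frac{1+x}{2+x}\le\frac23\cdot\frac{x}{1-x}.
\end{equation}

\textbf{The circuit.} Put $b=a+\gamma$, $\rho=\gamma/B$, $\lambda_0=\rho/5$ and $\Lambda=\ln(1+V_*)$. Note that $\lambda_0^2b\le\rho/25$ and $\Lambda>1$. Choose an integer $T_0$ with
\[
\Lambda\le T_0\ln(1+\lambda_0^2b)\le(1+\rho/4)\Lambda .
\]
The admissible interval for $T_0$ has length more than $6$, so such an integer can be found in polynomial time by numerical approximation. It satisfies $T_0=O(B^2/\gamma^3)$. The circuit $\Pi$ applies $S_{\lambda_0,T_0}$, then applies $S$ a total of $J$ times, and finally composes $M$ copies of the result. We choose $M$ and then $J$ below.

\textbf{Case (ii).} Gates preserve domination, so we may assume that $E$ itself has $X\le B$ and $\chi^2(E)\ge b$. The first stage then outputs $V'\ge V_*$. Subsampling is a post-processing, and it preserves $X\le B$. By first subsampling $E$ at a suitable real rate, we may therefore assume that $V'=V_*$ exactly.

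At the input, $|Y|\le B$ and $\lambda_0B\le1/5$, so the hypothesis of \eqref{eq:fourth} holds. After the first stage we thus have $V=V_*$ and $\Ex X^4\le4^7=2^{14}$. The stage $S$ preserves both properties. Indeed, they imply $\Ex Y^3\le2^{14}$ and $\Ex Y^4\le2^{14}+1$, so the left side of the hypothesis of \eqref{eq:fourth} is less than $2<V_*$.

After any number of stages, H\"older's inequality gives
\[
\TV=\tfrac12\Ex|Y|\ge\frac{(\Ex Y^2)^{3/2}}{2(\Ex Y^4)^{1/2}}\ge\frac1{100}.
\]
Apply the optimal test to each of $M$ copies and count acceptances. By Hoeffding's inequality, some $M=O(j)$, independent of $J$, gives total variation at least $1-2^{-j}$.

\textbf{Case (i).} From $z/(1+z)\le\ln(1+z)\le z$ and $a/b\le1-\rho$ we get
\[
T_0\ln(1+\lambda_0^2a)\le(1+\rho/4)(1-\rho)(1+\rho/25)\Lambda\le(1-\rho/2)\Lambda .
\]
By convexity of the exponential, the first stage outputs $V'\le(1-\rho/2)V_*$. By \eqref{eq:odds}, after $J$ more stages $\chi^2\le(6/\rho)(2/3)^J$. Total variation is at most $\sqrt{\chi^2}$ and is subadditive under composition. Hence
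\[
\TV(\Pi(E))\le M\sqrt{(6/\rho)(2/3)^J},
\]
which is at most $2^{-j}$ for some $J=O(j+\log(1/\rho))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
The likelihood ratio of $G$ is lognormal, with $\chi^2(G)=e-1$ and $\Ex X^3=e^3$. In particular $H_G(\kappa)\le e^3/\kappa^2$. The second derivative of $H_G$ is the density of $X$, which is at least a constant $c\in(0,1)$ on $[1,2]$.

Let $E$ dominate $G$ and have at most $m$ atoms. Then $H_E$ is piecewise linear with at most $m$ breakpoints. It agrees with a line $\ell$ on some interval $I\subseteq[1,2]$ of length $1/(m+1)$, and by convexity $\ell\le H_E$ everywhere. On $I$, the function $\ell-H_G$ is nonnegative and has second derivative at most $-c$. Therefore
\[
\int_I(\ell-H_G)\ge\gamma_0:=\frac{c}{12(m+1)^3}.
\]

Let $B=\lceil80/\gamma_0\rceil$ and define
\[
\tilde H(\kappa)=\max\big\{[1-\kappa]_+,\;\;H_G(\kappa)-\kappa H_G(B)/B,\;\;\ell(\kappa)-\kappa/B\big\}.
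\]
By (F2), $\tilde H$ is the profile of a pair $\tilde E$. We have $\tilde H\le H_E$, and $\tilde H(B)=0$ because $\ell\le1$. So $E$ dominates $\tilde E$, whose likelihood ratio is at most $B$. Bounding $\tilde H$ below by its third term on $I$ and by its second term on the rest of $[0,B]$ gives
\[
\int_0^\infty\tilde H-\int_0^\infty H_G\ge\gamma_0-\frac2B-\frac{BH_G(B)}2-\int_B^\infty H_G\ge\gamma_0-\frac{40}B\ge\frac{\gamma_0}2 .
\]
By (F3), $\chi^2(\tilde E)\ge e-1+\gamma_0$.

Now apply Lemma~\ref{lem:polar} with this $B$, rationals $a\in[e-1,e-1+\gamma_0/2]$ and $\gamma\in[\gamma_0/4,\gamma_0/2]$, and $j=\lceil\log_2m\rceil$. These parameters do not depend on $E$, and the circuit has $O(\log m)$ gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
We reduce from the truth of a quantified Boolean formula $\mathsf Q_1z_1\cdots\mathsf Q_dz_d\,\varphi(z)$, where $z\in\{\pm1\}^d$, $d\ge3$, and $\varphi$ is a DNF with at most three literals per term. This is the complement of the usual 3-CNF problem and is PSPACE-complete \cite{SM73}.

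\textbf{Sums and maxima.} For a bounded mean-zero variable $Z$, let $C_Z(y)=\Ex[Z-y]_+$. A pair \emph{represents $Z$ at scale $c$} if its likelihood ratio is $1+cZ$. Its profile then satisfies $H(1+cy)=c\,C_Z(y)$.

Suppose that two pairs represent $Z$ and $Z'$ at scale $c$. Then $\Alloc_{1/2}$ represents their independent sum at scale $c/2$. The maximum gate represents, at scale $c$, a variable $Z\vee Z'$ with $C_{Z\vee Z'}=\max\{C_Z,C_{Z'}\}$. The leaves used to build these variables have $|Z|\le2^{d+1}$ and $c\le2^{-d-2}$. Their likelihood ratios lie in $[0,2]$, and both gates preserve this property.

\textbf{Encoding.} For $z\in\{\pm1\}^i$, let $\pos(z)=\sum_{l\le i}2^lz_l$. Let $z'$ be uniform on $\{\pm1\}^d$, and define
\begin{align*}
e_d&=2^{-d-1},& b_d(z)&=\Ex[\pos(z')-\pos(z)]_+,\\
e_{i-1}&=e_i/2,& b_{i-1}(z)&=\tfrac12\big(b_i(z,1)+b_i(z,-1)\big)+e_{i-1}.
\end{align*}
We say that $Z$ \emph{encodes} $f:\{\pm1\}^i\to\{0,1\}$ at level $i$ if
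\[
C_Z(\pos(z))=b_i(z)+e_if(z)\qquad\text{for all }z\in\{\pm1\}^i .
\]
The maximum of two encodings at the same level encodes their disjunction.

Let $\xi$ be an independent uniform sign. Then $Z=\pos(z')+f(z')\xi$ encodes $f$ at level $d$. Indeed, distinct positions differ by at least $4$, so $\xi$ changes $C_Z(\pos(z))$ only through the event $z'=z$, which contributes $2^{-d}f(z)/2$.

If $f$ depends on at most three variables, this $Z$ is a sum of $d-2$ independent mean-zero variables with at most $16$ values each. One summand contains three of the variables and $\xi$, and each other summand contains one variable. We build $Z$ with $d-3$ allocation gates, starting at scale $2^{-d-2}$ and giving each new leaf the current scale. In this way we encode every literal and every term of $\varphi$ at a common scale. Maximum gates then give an encoding of $\varphi$.

\textbf{Eliminating a quantifier.} At level $i$, let $AZ$ be the sum of $Z$ and an independent uniform element of $\{\pm2^i\}$. If $Z$ encodes $f$, then for $z\in\{\pm1\}^{i-1}$,
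\begin{align*}
C_{AZ}(\pos(z))&=\tfrac12C_Z(\pos(z,1))+\tfrac12C_Z(\pos(z,-1))\\
&=b_{i-1}(z)+e_{i-1}\big(f(z,1)+f(z,-1)-1\big).
\end{align*}
Let $U^+$ and $U^-$ encode the literals $z_i=1$ and $z_i=-1$. The coefficient of $e_{i-1}$ is $0$ for $AU^+$, and it is $f(z,\mp1)$ for $A(Z\vee U^\pm)$. Consequently, at level $i-1$,
\[
AZ\vee AU^+\ \text{ encodes }\ \forall z_i\,f,\qquad A(Z\vee U^+)\vee A(Z\vee U^-)\ \text{ encodes }\ \exists z_i\,f .
\]
Apply the appropriate rule to the current formula. Apply the first rule to each literal of $z_1,\dots,z_{i-1}$ to carry it to the next level. Both rules halve the scale once, so all encodings at a level share a scale. The $d$ levels take $O(d^2)$ gates.

At level $0$ we have a pair $E$ of known scale $c=2^{-O(d)}$. Put $h=cb_0$ and $\theta=ce_0$. Then $H_E(1)=h$ if the formula is false, and $H_E(1)=h+\theta$ if it is true. Here $e_0=2^{-2d-1}$. The level-$d$ positions form an arithmetic progression with $2^d$ terms and difference $4$, which gives
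\[
b_0=\frac{2(4^d-1)}{3\cdot2^d}+e_d-e_0 .
\]
So $h$ and $\theta$ can be computed in polynomial time.

\textbf{Amplifying the gap.} Since $H_E$ is convex with $H_E(0)=1$ and $H_E(2)=0$, we have $h\le1/2$. Let $L$ be the pair whose likelihood ratio equals $0,1,2$ with probabilities $h,1-2h,h$. Its profile interpolates linearly between $(0,1)$, $(1,h)$ and $(2,0)$, and $\chi^2(L)=2h$.

If the formula is false, convexity gives $H_E\le H_L$, so $\chi^2(E\vee L)=2h$. If it is true, $H_{E\vee L}-H_L$ is nonnegative and equals $\theta$ at $\kappa=1$. This difference is $1$-Lipschitz, because profiles have slopes in $[-1,0]$. By (F3), $\chi^2(E\vee L)\ge2h+2\theta^2$. Applying Lemma~\ref{lem:polar} to $E\vee L$ with $a=2h$, $\gamma=2\theta^2$ and $B=2$ completes the reduction.

\textbf{Membership in PSPACE.} Define $\Phi^0$ and $\Delta^0$ using $[p-q]_+$ in place of $F$. The proofs of \eqref{eq:tv} and Lemma~\ref{lem:stab} are unchanged. For pairs and fixed $u,v$, the value $\Phi^0_E(u,v)$ is a constant plus a nonnegative multiple of one value of $H_E$. Hence $\Phi^0_{E\vee E'}=\max\{\Phi^0_E,\Phi^0_{E'}\}$, and the inequality of Lemma~\ref{lem:stab} holds in $\Delta^0$ for maximum gates too.

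At every node, merge the atoms $(p,q)$ whose values $p/(p+q)$ lie in the same interval of a grid of width $\eta$, and then round as in Lemma~\ref{lem:comp}. Merging affects $\Phi^0(u,v)$ only in the interval where $(u-v)\cdot x$ changes sign. There $|(u-v)\cdot x|\le\eta(\|u\|_1+\|v\|_1)(p+q)$. Each node therefore adds $O(\eta)$ to $\Delta^0$, and some $\eta=2^{-s-O(1)}$ determines $\TV$ at the root to within $1/10$.

The resulting lists have exponential length, but their entries have polynomial length. Any entry at a node can be computed in polynomial space from queries to the entries of its inputs. For a sampling gate this is a sum over pairs of atoms. For a maximum gate, sort each input by decreasing likelihood ratio and consider the partial sums $(\sum q,\sum p)$. The atoms of the maximum are the edges of the upper convex hull of these two point sets, and they can be found by exhaustive search. Answering queries recursively, to depth at most $s$, uses polynomial space.
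\end{proof}

\end{document}
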